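# Independent Verdicts Can Make Considerate Multileaving with Fidelity as Slow as a Round Robin

Claude

*Autonomous unpublished manuscript*

## Abstract

Multileaving is meant to replace a round robin of interleaving experiments with one cheaper experiment. Oosterhuis and de Rijke require it to be *considerate* and to have *fidelity*. We ask whether it can also be *independent*, meaning that its verdict on two rankers does not change when other rankers join.

Our main result is a lower bound for cascade users who may leave without clicking after seeing a relevant result, with at least three relevance grades. Take any method with all three properties. Finding its verdicts on all pairs of $m$ rankers, down to a normalized margin $\varepsilon\le 1/108$, takes $\Omega(m^2\log m/\varepsilon^2)$ impressions in the worst case. For any fixed list length $k\ge2$, a round robin matches this bound, and giving up any one property brings the cost down to $O(m\log m/\varepsilon^2)$. For cascade users with rank-dependent click probabilities and no abandonment, the quadratic bound holds once $k\ge\max\{3,2\log_2m\}$ and $\varepsilon$ is small enough.

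## 1 Introduction

Interleaving compares two rankers by mixing their results. A round robin among $m$ rankers needs $\binom m2$ such experiments, and multileaving was introduced to obtain the whole preference matrix from one [2]. Oosterhuis and de Rijke [1] proposed two requirements for it. A *considerate* method never displays a document higher than every ranker does. A method with *fidelity* gives the right expected outcome in unambiguous cases. They designed Pairwise Preference Multileaving (PPM) around these requirements and found in simulations that it scales well with $m$.

Neither requirement says that the large experiment agrees with the small ones it replaces. We call this agreement *independence*. Without it, verdicts from different experiments cannot safely be pooled, and a third entry in a shared task can decide the contest between two others. We study two research questions:

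- **RQ1** Can a considerate, independent method with fidelity be more efficient than a round robin?
- **RQ2** Which requirements, and which kinds of user behavior, determine the answer?

Our contributions, for at least three relevance grades, are:

1. A worst-case lower bound of order $m^2\log m$ for users who may abandon the list, tight for fixed list length.
2. A lower bound without abandonment, for small margins, that becomes quadratic when the list length is logarithmic in $m$.
3. Methods whose cost is of order $m\log m$ for fixed list length, if one requirement is dropped or if users follow a pure position-based or pure cascade model.

## 2 Related Work

Fidelity originates with Hofmann et al. [3], and its multileaved form and considerateness come from [1]. Independence is in the spirit of Arrow's independence of irrelevant alternatives [12].

The closest work is by Brost et al. They show that Probabilistic Multileaving can reward a ranker for the presence of similar rankers [5]. In [4] they call a change in pairwise outcomes caused by other rankers *distortion*. They measure it for one method, and their multi-dueling bandit algorithm assumes that it does not upset the winner. More recently, Simionato et al. [8] show that the direct multileaved extension of their interleaving method loses fidelity. These findings concern particular methods.

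For two rankers, Oosterhuis and de Rijke [6] show that three standard interleaving methods can disagree with click-through rate. Iizuka et al. [7] and Cheng et al. [9] compare the efficiency of interleaving and A/B testing under specific user models.

We borrow several tools. Comparing two documents below a common prefix is the idea behind FairPairs [10]. Our information bounds use the change of measure familiar from bandit theory [14] and Assouad's method [15]. One construction uses barycentric spanners [13].

What is new here is a bound on the cost of avoiding distortion that applies to every considerate method with fidelity. We know of no earlier bound of this kind.

## 3 A Framework for Assessing Scalability

### 3.1 Rankers, users and methods

A ranker is a total order on a finite document set $\mathcal D$. We write $r(d,a)$ for the rank of $d$ under ranker $a$, and $\mathrm{top}_i(a)$ for its first $i$ documents. Displayed lists have length $k\ge2$. A comparison involves a set $\mathcal R$ of $m$ rankers with different top-$k$ lists. Each document has a hidden grade $x(d)\in\{0,\dots,G-1\}$, where $G\ge3$ is fixed, and is *relevant* if $x(d)>0$.

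A *user* reads from the top down to a cutoff $c\le k$. At rank $i$, she clicks a document of grade $g$ with probability $p_i(g)$, which is non-decreasing in $g$. She then leaves with probability $s_i(g)$ if she clicked, and $t_i(g)$ if she did not. We consider four classes, each allowing every cutoff:

- **Pos:** $s=t=0$, so a click depends only on rank and grade.
- **Cas:** $t=0$, and no parameter depends on the rank. This is the cascade model simulated in [1].
- **Cas+Pos:** $t=0$, and parameters may depend on the rank.
- **Cas+Ab:** no parameter depends on the rank, $t(0)=0$, and $t$ is non-decreasing. This allows *good abandonment* [11], where a relevant snippet satisfies the user.

A user is *strict* if every $p_i$ is strictly increasing and all $p_i(g),t_i(g)<1$. Strict users have correlated clicks in the sense of [1]. Every user is a limit of strict users of her own class. The *perfect* user clicks exactly the relevant documents down to her cutoff, and belongs to all four classes.

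A *population* $\mu$ is a distribution over pairs of a grade assignment and a user from the class. Each impression draws independently from $\mu$. This models a stream of queries on which the rankings overlap in the same way, or one query issued with varying intents.

For each $\mathcal R$, a *method* specifies a distribution over lists and integrable outcomes $P_{ab}=-P_{ba}$. These are computed from the list, the clicks and the method's own randomness. The *margin* is $\Delta^{\mathcal R}_{ab}(\mu)=E[P_{ab}]$, and its sign is the *verdict*. The *head-to-head margin* is $\Delta_{ab}=\Delta_{ab}^{\{a,b\}}$.

### 3.2 Three requirements

**Considerateness** [1]. The document displayed at rank $i$ lies in $\mathrm{top}_i(a)$ for some $a\in\mathcal R$.

**Fidelity** [1, 3]. Say that $a$ *dominates* $b$ at cutoff $c$ if $r(d,a)\le r(d,b)$ for every relevant $d\in\mathrm{top}_c(a)\cup\mathrm{top}_c(b)$, with at least one strict inequality. Fidelity on a class has two parts.

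- **(F1)** If the distribution of clicks does not depend on the list, all margins are zero.
- **(F2)** Fix grades and a strict user of the class. If $a$ dominates all other rankers at her cutoff, then $\Delta^{\mathcal R}_{ab}>0$ for all $b\ne a$.

**Independence.** For all $\mathcal R$, all $a,b\in\mathcal R$ and all populations of the class, $\operatorname{sgn}\Delta^{\mathcal R}_{ab}=\operatorname{sgn}\Delta_{ab}$.

### 3.3 Cost

Outcomes can be rescaled at will, so margins need a unit. An *elementary case* for $a,b$ is given by a document $d$ with $r(d,a)\ne r(d,b)$ whose better rank $i$ is at most $k$. In this case $d$ has grade 1, all other documents have grade 0, and the user is perfect with cutoff $i$. The *unit* $\kappa^{\mathcal R}_{ab}$ is the least value of $|\Delta^{\mathcal R}_{ab}|$ over elementary cases. We write $\kappa_{ab}$ for the head-to-head unit.

A *procedure* displays $T$ lists and then reports a sign for every pair. It may adapt to earlier clicks, display inconsiderate lists and use any inference rule. It *resolves* a matrix of margins at precision $\varepsilon$ if, for every population of the class, with probability at least $0.9$, it reports the correct sign of every nonzero margin of at least $\varepsilon$ units in absolute value.

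Our lower bounds apply to all procedures. Our upper bounds only run the method and take the signs of the summed outcomes.

## 4 An Assessment of Pairwise Preference Multileaving

PPM is not independent, even for perfect users. Take three documents, $k=c=3$, and the rankers $a=ABC$ and $b=BCA$. They disagree on the pairs $\{A,B\}$ and $\{A,C\}$.

Suppose only $d$ is relevant. Under the scoring function of [1], a disputed pair $\{d,d'\}$ contributes $\pm2$ times the probability that $d'$ is displayed above $d$ or directly below it. This probability is conditional on neither document being displayed before both are allowed.

Head to head, PPM displays $ABC$, $ACB$, $BAC$ and $BCA$ uniformly. The margin is $2(\frac34+1)=\frac72$ if only $A$ is relevant, and $-2$ if only $C$ is. Once the ranker $CAB$ joins, all six lists are equally likely, and these margins become $\frac{10}3$ and $-\frac53$. If the two cases have probabilities $0.35$ and $0.65$, then
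$$\Delta_{ab}=-\tfrac3{40},\qquad \Delta^{\mathcal R}_{ab}=\tfrac1{12}.$$
The third ranker reverses the verdict. Table 1 shows what it costs to exclude such changes.

**Table 1.** Worst-case impressions for a method with all three properties, in multiples of $\log m/\varepsilon^2$. The lower bounds hold under the conditions of Theorems 1 and 2.

| Users | Lower bound | Upper bound |
|---|---|---|
| Pos | | $O(mk^6)$ |
| Cas | | $O(mk^3)$ |
| Cas+Pos | $\Omega(m\min\{m,2^{k/2}\})$ | $O(mk^3\min\{m,G^{6k}\})$ |
| Cas+Ab | $\Omega(m^2)$ | $O(m^2k^3)$ |

## 5 Lower Bounds

**Theorem 1.** *Let $m=2h$, and let $\mathcal R$ be any $m$ rankers whose top-two sets are pairwise disjoint. Take any considerate method with fidelity on Cas+Ab, with $k\ge2$ and $G\ge3$.*

1. *For $\varepsilon\le1/108$, resolving its head-to-head margins takes $\Omega(m^2\log m/\varepsilon^2)$ impressions.*
2. *For $\varepsilon\le1/(108h)$ and $T\le h^2/(1152\varepsilon^2)$, every procedure has a population on which it gets, in expectation, at least $h^2/4$ head-to-head verdicts wrong among pairs with margins of at least $\varepsilon$ units.*

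*If the method is independent, both statements hold for its multileaved margins too.*

**Theorem 2.** *Let $k\ge3$, $G\ge3$, $m\ge2$ and $h=\min\{\lfloor m/2\rfloor,2^{\lfloor(k-1)/2\rfloor}\}$. There is a set of $m$ rankers on which every considerate method with fidelity on Cas+Pos has the following property. For $\varepsilon\le1/(36h^2)$, resolving its head-to-head margins takes $\Omega(mh\log m/\varepsilon^2)$ impressions. If the method is independent, the same holds for its multileaved margins.*

The constants are absolute. In Theorem 2, $h=\lfloor m/2\rfloor$ whenever $k\ge2\log_2m$.

Both proofs have two steps. We first show that the requirements force each pair of rankers to put weight on a list specific to that pair. We then build populations that can be told apart only by displaying such lists.

### 5.1 Click weights

Fix a considerate method with fidelity on Cas+Ab or Cas+Pos, and consider its comparison of $a$ and $b$ alone. For a list $L$ put
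$$w_i(L)=P(L)\big(E[P_{ab}\mid L,\text{ only rank }i\text{ clicked}]-E[P_{ab}\mid L,\text{ no click}]\big).$$
This vanishes unless $L$ is considerate for $\{a,b\}$. Apply (F1) once with no clicks and once with a certain click at rank $i$ alone. For every population that produces at most one click, we get
$$\Delta_{ab}=\sum_{i,L}w_i(L)\,P(\text{click at }i\mid L),\qquad \sum_Lw_i(L)=0\ \text{ for each }i.\tag{1}$$

Suppose that $i=r(d,a)<r(d,b)$, that $i\le k$, and that only $d$ is relevant. Take a strict user with $s\equiv1$ and cutoff $i$. Since $d$ cannot be displayed above rank $i$, its relevance only raises the click probability at rank $i$, by a constant $\gamma>0$, on the lists with $L_i=d$. Hence $\Delta_{ab}=\gamma\sum_{L_i=d}w_i(L)$, which is positive by (F2). The elementary case has the same formula with $\gamma=1$. The argument also applies with $a$ and $b$ exchanged, so
$$\sum_{L:\,L_i=d}w_i(L)\ \ge\ \kappa_{ab}\ >\ 0.\tag{2}$$

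Margins are continuous in the user's parameters. So if $a$ dominates $b$, then $\Delta_{ab}\ge0$ for non-strict users as well.

Now suppose the method is independent. If $\Delta_{ab}(\mu)>0>\Delta_{ab}(\mu')$, then $\Delta_{ab}$ vanishes on some mixture of $\mu$ and $\mu'$, and so does $\Delta^{\mathcal R}_{ab}$. Both margins are linear in the population, so their ratio is the same at $\mu$ and $\mu'$. Both signs occur, by (2) applied at the first rank where $a$ and $b$ differ. Thus $\Delta^{\mathcal R}_{ab}$ is a fixed positive multiple of $\Delta_{ab}$, and the two are equal when measured in units. This reduces the last sentence of each theorem to the head-to-head statement.

### 5.2 An information bound

Suppose there are $N$ disjoint sets of lists, called *cells*. Let $\nu$ be a click distribution in which two given click patterns each have probability at least $1/6$, and let $0<\eta\le1/36$. A population $\mu_\theta$ *encodes* $\theta\in\{-1,0,1\}^N$ if:

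- on a list in cell $e$, clicks follow $\nu$ with mass $\eta\theta_e$ moved from the first pattern to the second;
- on every other list, clicks follow $\nu$.

**Lemma 1.** *Consider a procedure that displays $T$ lists and outputs $\sigma\in\{\pm1\}^N$.*

1. *Let $\mathcal F$ be a nonempty family of $q$-element sets of cells, and let $\mathcal F'$ consist of their $(q-1)$-element subsets. Assume each member of $\mathcal F'$ lies in exactly $F$ members of $\mathcal F$. Suppose every $\theta$ with support in $\mathcal F\cup\mathcal F'$ is encoded, and that under $\mu_\theta$ the output agrees with $\theta$ on its support with probability at least $0.9$. Then $T\ge F(1+\ln q)/(48\eta^2)$.*
2. *If every $\theta\in\{\pm1\}^N$ is encoded and $T\le N/(128\eta^2)$, then for some such $\theta$ the expected number of wrong signs is at least $N/4$.*

*Proof.* The two patterns always have probability above $1/8$. Let $T_e$ count the impressions in cell $e$, and let $\theta,\theta'$ differ only at $e$. The chain rule and the inequality $\mathrm{KL}\le\chi^2$ bound the divergence between the laws of the whole experiment:
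$$\mathrm{KL}(P_{\theta'}\,\|\,P_\theta)\le16\eta^2(\theta_e-\theta'_e)^2\,E_{\theta'}[T_e].\tag{3}$$

For part 1, draw $\theta$ uniformly among the vectors with support in $\mathcal F$. Draw $e$ uniformly from its support, and obtain $\theta'$ by setting coordinate $e$ to zero. Given $\theta'$, the pair $(e,\theta_e)$ is uniform over $2F$ possibilities. Let $V$ be the event that $e$ is the only cell in the support of $\theta$ where $\sigma$ disagrees with $\theta$.

If the procedure runs on $\mu_\theta$, then $e$ is independent of $\sigma$ given $\theta$, so $P(V)\le0.1/q$. If it runs on $\mu_{\theta'}$, then $(e,\theta_e)$ is independent of $\sigma$ given $\theta'$, so $P(V)\ge0.45$. Averaging (3) and applying the data-processing inequality gives
$$\frac{16\eta^2T}{F}\ \ge\ 0.45\ln(4.5q)+0.55\ln0.55\ \ge\ \frac{1+\ln q}{3}.$$

For part 2, draw $\theta$ and $e$ uniformly, and obtain $\theta'$ by flipping coordinate $e$. By (3), the average divergence is at most $64\eta^2T/N\le1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. The two error probabilities at $e$ sum to at least one minus this distance, so the average error probability is at least $1/4$. ∎

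### 5.3 Users who may abandon: proof of Theorem 1

*A forced weight.* Let $a$ begin with $AB$ and $b$ with $CD$. A considerate list begins with $AB$, $AC$, $AD$, $CA$, $CB$ or $CD$. Write $w(dd')$ for the sum of $w_2(L)$ over lists beginning with $dd'$. By (2),
$$w(AB)+w(CB)\ge\kappa_{ab}.$$

Now let only $A$ be relevant, so that $a$ dominates $b$. Take the user with cutoff 2, $p\equiv\frac12$, $s\equiv1$ and $t(g)=\mathbf 1[g>0]$. She clicks rank 1 with probability $\frac12$ on every list. She clicks rank 2 with probability $0$ if $L_1=A$, and $\frac14$ otherwise. By (1),
$$0\le\Delta_{ab}=-\tfrac14\big(w(AB)+w(AC)+w(AD)\big).$$
Combining the two inequalities gives
$$w(CB)-w(AC)-w(AD)\ge\kappa_{ab}.\tag{4}$$
One of these three weights therefore has absolute value at least $\kappa_{ab}/3$. Each of the three prefixes contains one document from each ranker.

Split $\mathcal R$ into two halves. For each of the $h^2$ pairs $e=(a,b)$ across the halves, fix such a prefix $d_ed'_e$. Cell $e$ consists of the lists that begin with it. Because the top-two sets are disjoint, the cells are disjoint, and a list in cell $e$ is considerate for no other pair of rankers.

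*Hard populations.* There is a single user, with cutoff 2. She clicks grades $0,1,2$ with probabilities $0,\frac12,1$, and leaves at the first relevant document whether or not she clicks it. Given the grades,
$$P(\text{click at }1)=p(x(L_1)),\qquad P(\text{click at }2)=\mathbf 1[x(L_1)=0]\;p(x(L_2)).$$
Start from independent uniform grades in $\{0,1,2\}$. Every list then has the same click distribution $\nu$: rank 1 with probability $\frac12$, rank 2 with $\frac16$, and no click with $\frac13$.

Define functions of the grade by $\varphi=(1,-2,1)$ and $\psi=(0,-1,1)$. Both have mean zero, and
$$E[\varphi\,\mathbf 1_{g=0}]=\tfrac13,\qquad E[\psi\,p]=\tfrac16,\qquad E[\psi\,\mathbf 1_{g=0}]=0.$$
Suppose the support of $\theta$ is a matching between the halves. Let $\mu_\theta$ have the following density with respect to uniform grades:
$$\prod_{e}\Big(1+18\eta\,\theta_e\,\varphi(x(d_e))\,\psi(x(d'_e))\Big).$$
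The factors are nonnegative for $\eta\le1/36$, and the nontrivial ones involve disjoint pairs of documents. Every grade remains uniform, and any two grades are independent unless their documents form one of these pairs.

On a list beginning with $d_ed'_e$, the probability of a click at rank 2 changes by $18\eta\theta_e\cdot\frac13\cdot\frac16=\eta\theta_e$. In the reverse order it does not change, since $E[\psi\,\mathbf 1_{g=0}]=0$. Thus $\mu_\theta$ encodes $\theta$, and (1) gives
$$\Delta_e(\mu_\theta)=\eta\,\theta_e\,w(d_ed'_e).$$

*Conclusion.* Put $\eta=3\varepsilon$. Every pair in the support of $\theta$ then has a margin of at least $\varepsilon$ units, and its verdict determines $\theta_e$.

For part 1, apply Lemma 1(1) to the matchings of size $q=\lceil h/2\rceil$. Here $F=(h-q+1)^2\ge h^2/4$, so
$$T\ge \frac{h^2(1+\ln q)}{1728\,\varepsilon^2}.$$

For part 2, partition the $h^2$ pairs into $h$ perfect matchings. Given a full sign vector $\theta$, choose one of these matchings uniformly at each impression. Apply the construction to the restriction of $\theta$, with $h\eta\le1/36$ in place of $\eta$. This mixture encodes $\theta$ with strength $\eta$, so Lemma 1(2) applies. ∎

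### 5.4 Rank-dependent users: proof of Theorem 2

*The rankers.* Let $n=\lceil\log_2h\rceil$, so that $2n\le k-1$ and $2^n<2h$. Choose $h$ distinct sequences $\pi$, each obtained from $y_1\dots y_{k-1}$ by swapping some of the pairs $(y_1,y_2),\dots,(y_{2n-1},y_{2n})$. The top-$k$ lists are
$$a_\pi=\pi_1\dots\pi_{k-1}\,u,\qquad b_j=v_j\,y_1\dots y_{k-1}\quad(1\le j\le m-h),$$
where $u$ and the $v_j$ are further distinct documents. Note that $a_\pi$ ranks every $y_i$ at least as high as $b_j$ does.

*A forced weight.* Fix a pair $e=(a_\pi,b_j)$ and put $\alpha(d)=\sum_{L_k=d}w_k(L)$. By (2), $\alpha(u)\ge\kappa_e$.

Let exactly the documents $y_i$ be relevant, so that $a_\pi$ dominates $b_j$. Take the user who never clicks above rank $k$, and clicks there exactly when the document is relevant. By (1), $\sum_i\alpha(y_i)\ge0$. The values of $\alpha$ sum to zero, so $\alpha(v_j)\le-\kappa_e$.

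At a rank $i<k$, considerateness for this pair allows only $v_j$ and $\pi_1,\dots,\pi_i$. The only considerate list that ends in $v_j$ is therefore $\pi v_j$, and
$$w_k(\pi v_j)\le-\kappa_e.\tag{5}$$

Let $S=\{1,3,\dots,2n-1\}$. Cell $(\pi,j)$ consists of the lists with $L_k=v_j$ and $\{L_i:i\in S\}=\{\pi_i:i\in S\}$. These $N=h(m-h)$ cells are disjoint. Among the lists considerate for $e$, only $\pi v_j$ lies in any cell.

*Hard populations.* Start from independent grades equal to $0,1,2$ with probabilities $\frac12,\frac14,\frac14$. Now let $\varphi=(1,-1,-1)$ and $\psi=(0,-1,1)$. Both have mean zero, and
$$E[\varphi\,\mathbf 1_{g=0}]=\tfrac12,\qquad E[\psi\,\mathbf 1_{g=2}]=\tfrac14,\qquad E[\psi\,\mathbf 1_{g=0}]=0.$$
Put $\eta=\varepsilon$ and $\tau=2^{n+3}\eta$, so that $\tau h\le1$. For any $\theta\in\{-1,0,1\}^N$, give the grades the density
$$\prod_j\Big(1+\tau\,\psi(x(v_j))\sum_\pi\theta_{\pi j}\prod_{i\in S}\varphi(x(\pi_i))\Big).$$
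It is nonnegative and has mean one.

The user is one of two, chosen by an independent fair coin. Both have cutoff $k$ and leave after a click.

- The first clicks only at rank $k$, with probability $\frac12$ regardless of grade.
- The second clicks relevant documents at ranks in $S$, documents of grade at least 2 at rank $k$, and nothing else.

At $\theta=0$, all lists have the same click distribution $\nu$. The first user ensures that "no click" and "click at $k$" each have probability at least $\frac14$.

For the second user, the probability of a click at a given rank is a product of functions of individual grades. Multiply it by the density and expand. A term containing $\psi(x(v_j))$ has mean zero unless the click is at rank $k$ and $L_k=v_j$, because $\psi$ is orthogonal to both $1$ and $\mathbf 1_{g=0}$. In that case, the term for $\pi$ still has mean zero unless every $\pi_i$ with $i\in S$ is displayed at a rank in $S$, because $E[\varphi]=0$.

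Thus $\theta_{\pi j}$ affects only the lists in cell $(\pi,j)$. There it changes the overall probability of a click at rank $k$ by $\frac12\cdot\tau\theta_{\pi j}\cdot2^{-n}\cdot\frac14=\eta\theta_{\pi j}$. Every $\theta$ is therefore encoded.

*Conclusion.* By (1), $\Delta_e=\varepsilon\,\theta_e\,w_k(\pi v_j)$. By (5), this is at least $\varepsilon$ units in absolute value whenever $\theta_e\ne0$. Apply Lemma 1(1) to all sets of $q=\lceil N/2\rceil$ cells. Since $F=N-q+1\ge N/2$ and $N\ge mh/2$, the theorem follows. ∎

## 6 Comparison Methods That Complement the Bounds

**Theorem 3.** *For $\varepsilon\le1$, there are methods with the following properties that resolve their own margins on every $\mathcal R$ within the stated multiple of $\log m/\varepsilon^2$ impressions.*

1. *All three requirements, on any of the four classes: $O(m^2k^3)$.*
2. *Any two of the requirements, on any of the four classes: $O(mk^6)$.*
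3. *All three requirements: $O(mk^6)$ on Pos, $O(mk^3)$ on Cas, and $O(mk^3G^{6k})$ on Cas+Pos.*

All the methods follow one template. A *probe* is a sequence $L$ of at most $k$ distinct documents, together with an event determined by the clicks on them. Let $f(L)$ be the probability of the event when the displayed list begins with $L$. Users read from the top, so the rest of the list is immaterial. A considerate probe extends to a considerate list, since at least $i$ documents are allowed at rank $i$.

Suppose we have $N$ probes and want the margins $\sum_L\beta_{ab}(L)f(L)$, where $\sum_L|\beta_{ab}(L)|\le W$ and all units are at least 1. Display a uniformly chosen probe $L$, and let $P_{ab}$ be $N\beta_{ab}(L)$ if its event occurs and zero otherwise. This outcome has the desired mean, variance at most $NW^2$, and absolute value at most $NW$. By Bernstein's inequality and a union bound over pairs,
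$$T=O(NW^2\log m/\varepsilon^2)\tag{6}$$
impressions suffice.

Each margin below is a sum of differences between probes with the same length and event, so (F1) always holds.

### 6.1 Comparing two documents below one prefix

Here the event is a click on the last document of the probe. Take an ordered pair $(a,b)$ and a rank $i\le k$ at which the document $d$ of $a$ is outside $\mathrm{top}_i(b)$. Let $d'$ be the first document of $b$ outside $\mathrm{top}_i(a)$. It lies in $\mathrm{top}_i(b)$, since the two sets have equal size. Choose a prefix $Q$ of length $i-1$ that avoids $d$ and $d'$. Let $H_{ab}$ be the sum of $f(Qd)-f(Qd')$ over these ranks, and use the margin $H_{ab}-H_{ba}$. Then $W\le4k$.

This has fidelity for any choice of prefixes. Suppose $a$ dominates $b$ at cutoff $c$. Terms with $i>c$ vanish. In every other term, the document that $b$ ranks higher is irrelevant, so the term contributes nonnegatively to the margin. A relevant document that $a$ ranks strictly higher contributes positively for a strict user, and contributes 1 in its elementary case. So (F2) holds and units are at least 1.

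*Round robin.* Let $Q$ be the first $i-1$ documents of $a$. The method is considerate, and its margins do not depend on $\mathcal R$. With $N\le2m^2k$, equation (6) proves part 1.

*Without independence.* For each set $Z$ of documents, fix a sequence $Q_i(Z)$ of length $i-1$ that avoids $Z$ and is considerate for $\mathcal R$, if one exists. Start from $Z=\emptyset$. While $Q_i(Z)$ contains $d$ or $d'$, add the earlier one to $Z$. The required sequences exist, because the prefix of $a$ avoids both documents.

Over all pairs of rankers, at most $1+(i-1)+(i-1)^2\le k^2$ prefixes result for rank $i$. Each is followed by one of at most $mk$ documents. Hence $N\le mk^4$, and the cost is $O(mk^6)$. On Pos, $f(Qd)$ does not depend on the documents in $Q$, so there this method is also independent.

*Without considerateness.* Use the same rule, with $Q_i(Z)$ the first $i-1$ documents of $\mathcal D\setminus Z$ in a fixed order. The count is unchanged, and the margins no longer depend on $\mathcal R$.

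### 6.2 Comparing whole prefixes

Here the event is at least one click on the probe. Without abandonment, for fixed grades and user,
$$f(L)=1-\prod_{l\le\min\{|L|,c\}}\big(1-p_l(x(L_l))\big).\tag{7}$$

*Without fidelity.* Let $a_{\le i}$ be the length-$i$ prefix of $a$, and use the margin $\sum_{i\le k}\big(f(a_{\le i})-f(b_{\le i})\big)$. This is an A/B test. It is considerate and independent on every class, with $N\le mk$ and $W\le2k$.

On Cas it also has fidelity. If $a$ dominates $b$ and $i\le c$, then every relevant document of $\mathrm{top}_i(b)$ lies in $\mathrm{top}_i(a)$, so term $i$ is nonnegative by (7). Later terms equal term $c$. If $a$ ranks a relevant $d$ strictly higher, then term $r(d,a)$ is positive for a strict user, and equals 1 in the elementary case. In particular units are at least 1, which completes part 2.

*Rank-dependent cascades.* We reorder $\mathrm{top}_i(a)$ and $\mathrm{top}_i(b)$ into sequences $L^a$ and $L^b$ with the common documents aligned. At rank $l$, if an unplaced common document has rank at most $l$ under $a$ or $b$, put it in both sequences, breaking ties by a fixed order. Otherwise, give each sequence its own ranker's best unplaced document. That document has rank at most $l$ under its ranker, and so is not common. Both sequences are considerate for $\{a,b\}$.

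Use the margin $\sum_{i\le k}\big(f(L^a)-f(L^b)\big)$, which does not depend on $\mathcal R$. Suppose $a$ dominates $b$. Wherever the sequences differ within the cutoff, $L^b$ holds an irrelevant document, so every term is nonnegative by (7). If $a$ ranks a relevant $d$ strictly higher, then $d$ is not common at $i=r(d,a)$. That term is positive for a strict user, and equals 1 in the elementary case.

It remains to reduce the number of probes. Fix $a$ and $i$, and consider the orderings $L$ of $\mathrm{top}_i(a)$ that are considerate for $\mathcal R$. Associate with $L$ a vector $z_L\in\{0,1\}^{G^{2i}}$. It has one coordinate for each grading of $\mathrm{top}_i(a)$ and each sequence of $i$ grades, indicating whether $L$ shows that sequence under that grading. For every population, $f(L)$ is a linear function of $z_L$. The same holds for list-independent clicks, because the coordinates have constant sum.

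Among the $z_L$, choose a basis of their span with maximum volume [13]. By Cramer's rule, every $z_L$ is a combination of these at most $G^{2k}$ vectors with coefficients in $[-1,1]$. Substituting these combinations leaves all margins unchanged, with $N\le mkG^{2k}$ and $W\le2kG^{2k}$. Equation (6) completes part 3. ∎

## 7 Results and Analysis

**RQ1.** On Cas+Ab, for fixed $k$, the best worst-case cost with all three properties is $\Theta(m^2\log m/\varepsilon^2)$. Multileaving then gains at most a constant factor over a round robin. Theorem 1 holds at constant $\varepsilon$, so the cost remains even if we ask for agreement only on head-to-head margins of at least $1/108$ units. Its second part shows that, for smaller margins, too few impressions leave a constant fraction of the matrix wrong.

**RQ2.** Each of the three requirements is needed for the lower bound. The user model matters too. Position bias alone and cascade behavior alone each permit cost $m\cdot\mathrm{poly}(k)$, whereas together they can force $m\min\{m,2^{\Omega(k)}\}$ at small margins.

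The proof of Theorem 1 also says something about head-to-head verdicts themselves. In its populations, the top two grades of every ranker are independent and uniform. All rankers therefore tie in an A/B test, and on every metric computed from those two grades. Yet a considerate method with fidelity must prefer one ranker in each encoded pair, because (4) makes it respond to correlations between documents of different rankers. Reproducing these pair-specific effects is what takes quadratically many impressions.

## 8 Conclusion

For users who may abandon the list, a considerate multileaving method with fidelity can improve on the order of a round robin only by letting some verdicts depend on the other rankers present. Such dependence, seen for PPM in Section 4, cannot be designed away while keeping both requirements and subquadratic cost.

Our bounds are worst-case, use three relevance grades, and concern the full preference matrix rather than only the best ranker. The methods of Section 6 establish growth rates in $m$, and their dependence on $k$ is not tuned for practice. We leave open the cost under binary relevance, the exact exponential rate on Cas+Pos, and the size of these effects on real traffic.
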